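\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\E{\mathrm{E}}
\def\P{\mathrm{P}}
\def\C{\mathcal{C}}
\def\F{\mathcal{F}}
\def\one{\mathbf{1}}

\begin{document}

\title{Paying for Accumulated Priority in an M/G/$c$ Queue:\\ Equilibria Are Optimal Priority Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Customers of a non-preemptive M/G/$c$ queue share one service time distribution and have private non-decreasing waiting cost functions, arbitrary up to a moment condition. Each customer sets her own priority and may revise it while she waits. The customer with the highest priority is admitted and pays that amount, the winning bid is posted, and ties are broken by a specified lottery. We prove that every Nash equilibrium minimises the expected waiting cost among all non-idling rules that rank a customer by her type, her waiting time and the earlier admissions of the current congestion period. At every load, the equilibrium is therefore at least as good as the generalised $C\mu$ rule and the best accumulating priority regime. The operator needs no knowledge of the costs or of the system parameters. An equilibrium exists if the costs are strictly increasing. For convex costs of degree at most $p$, every equilibrium is also within a factor $p^p$ of a non-idling planner with full information.
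\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}

The main reason to let priority grow with waiting time is that the harm of waiting is not linear. A patient deteriorates, or an order approaches its due date. To run an accumulating priority (AP) queue well, the operator must choose a priority curve for each kind of customer. The cost functions are private, however, and even if they were public the best curves would in general be unknown. Haviv and Ravner \cite{HR} proposed to let the customers buy their accumulation rates. They analysed linear costs, noted that the equilibrium can be far from the social optimum, and asked for a treatment of non-linear costs, with prices that aim at the generalised $C\mu$ rule.

We show that a simple tariff does at least as well as that rule, and as well as every other rule based on types and waiting times. The queue is an M/G/$c$ queue with a common service distribution and non-decreasing waiting costs that satisfy a moment condition. Customers choose their priorities freely and may revise them. A customer pays her current priority when she enters service, and her bid is posted. Nobody sees the queue or the losing bids, and ties are broken by the lottery of Section~\ref{sec:game}.

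Our main result, Theorem~\ref{thm:main}, is that every Nash equilibrium is an exactly optimal \emph{priority rule}. A priority rule may score a customer by any function of her type, her waiting time and the earlier admissions of the congestion period. It may not use the other customers who are still waiting. The theorem needs no convexity and no limiting regime, so it covers penalties for missed targets, and light traffic in which a bidder seldom has more than one rival. Theorem~\ref{thm:exist} shows that an equilibrium exists if the costs are strictly increasing. For one server and a common convex cost of polynomial growth we find one in closed form, and it is an AP regime. Finally, for convex costs of bounded degree we bound the loss relative to a planner who sees the whole queue and its future.

The proofs rest on a change of variables. We describe a bid by its \emph{rank}, the conditional expected number of waiting customers who bid more. The ranks of the successive winners are independent exponential variables under every priority rule. All rules therefore share out the same random supply of ranks, and a single customer can buy the ranks that any competing rule would have given her. Summed over customers, these purchases cost exactly the equilibrium revenue. From there the argument is that of the first welfare theorem for assignment markets \cite{SS}.

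The AP regime is due to Kleinrock \cite{K64}. Stanford, Taylor and Ziedins \cite{STZ} found its waiting time distributions by showing that, given the past admissions, the waiting customers form a Poisson process. Our Lemma~\ref{lem:ranks} builds on their idea. For convex costs, Van Mieghem \cite{VM95} proved that the generalised $C\mu$ rule is asymptotically optimal in heavy traffic. At moderate loads it can perform poorly, and Li et al.\ \cite{LGHS} derive a heuristic index that improves on it in simulations. Gurushankar et al.\ \cite{GLHS} identify the best non-decreasing index in a special case. In these scheduling papers the costs are known to the planner.

Paying for position in a queue goes back to \cite{K67,B72}. For linear costs, one-shot bidding for absolute priority was analysed by Lui \cite{L85} and by Glazer and Hassin \cite{GH}, and Hassin \cite{H95} showed that it can regulate the queue. Af\`eche and Mendelson \cite{AM} and Kittsteiner and Moldovanu \cite{KM} treat more general costs, with one-dimensional types and priorities fixed on arrival. A discrete version of the game of \cite{HR} is studied in \cite{AHOZ}. The closest pricing result is that of Van Mieghem \cite{VM00}, who extends the incentive compatible prices of \cite{MW} to generalised $C\mu$ scheduling. There the firm knows the customer population, and the scheduling rule is justified by heavy traffic. The dynamic pivot mechanism \cite{BV} implements the optimal policy in general dynamic environments, but its designer must know the model and solve the control problem. Said \cite{S12} obtains efficiency from repeated ascending auctions, for buyers who differ in a single value and discount at a common rate. We know of no earlier exact optimality theorem for bidding in a queue with arbitrary private cost curves.

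%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Queueing model and preliminaries}\label{sec:model}

Customers arrive at $c$ identical servers in a Poisson stream of rate $\lambda$. Their types $\theta$ are independent draws from a distribution $Q$ on a standard Borel space. Service times are independent copies of $X>0$. They are independent of the types and arrivals and are not known in advance. We assume that $\rho:=\lambda\E X/c<1$. Service is not preempted, no server idles while somebody waits, and all customers stay until served. A type $\theta$ customer who waits $w$ in the queue incurs the cost $f_\theta(w)$. This is jointly measurable and non-decreasing in $w$, with $f_\theta(0)=0$.

A \emph{congestion period} begins when an arrival occupies the last free server. It ends when a server becomes free and finds nobody waiting. If service times are attached to the successive service starts, these periods do not depend on the order of service. All waiting takes place within them, so it suffices to study a typical period in steady state.

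Let the period begin at time $t_0=0$, and let $t_1<t_2<\cdots$ be the service completions that would occur if all servers stayed busy. (Simultaneous completions have probability zero.) This sequence is independent of the arrivals after time $0$. The selection at time $t_n$ is \emph{round} $n$, and $K$ is the first round in which nobody waits.

\begin{assumption}\label{ass:moment}
There is a non-decreasing function $\bar f$ such that $f_\theta\le\bar f$ for all $\theta$ and $\E[K t_K(1+\bar f(t_K))]<\infty$.
\end{assumption}

This assumption is in force throughout. It holds, for example, if $\bar f$ is a polynomial and $X$ has finite moments of all orders. Indeed, $t_K$ is at most the busy period of a single server of speed $c$ that starts with the work present at time $0$.

We represent a customer by a point $x=(\theta,a,u)$. Here $a>0$ is her arrival time, and $u$ is a uniform seed that supplies all the randomisation concerning her. The customers form a Poisson process with intensity $\nu(dx)=\lambda\,Q(d\theta)\,da\,du$.

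\begin{definition}\label{def:rule}
In round $n$, a \emph{priority rule} gives each waiting customer a score and admits the one with the highest score. The score is a measurable function of her own $x$, of $t_1,\ldots,t_n$, and of the customers admitted in rounds $1,\ldots,n-1$. Ties are broken by order of arrival or by fresh lottery numbers with continuous distributions.
\end{definition}

Every AP regime is a priority rule, whatever its curves. So are absolute priorities, earliest due date first, the generalised $C\mu$ rule, and the non-preemptive versions of the indices in \cite{LGHS,GLHS}. We write $\C(R)$ for the expected total waiting cost in a congestion period under rule $R$, and put
\[
\C^*:=\inf\{\C(R):\ R\text{ is a priority rule}\}.
\]
The steady state cost per unit of time is $\C(R)$ times a constant that does not depend on $R$.

We treat the tie-breaker as a second coordinate of the score, with values in $[0,1]$, and order scores lexicographically. Any given score is then held by a $\nu$-null set of points.

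Fix a rule. A point $x$, whether or not it is an actual customer, is \emph{pending} in round $n\le K$ if $a<t_n$ and its score was below the winning score in each earlier round $j$ with $a<t_j$. Let $\mu_n$ be the restriction of $\nu$ to the pending points, and let $m_n$ be its total mass. The \emph{rank} of a score is the $\mu_n$-mass of the points with higher scores, so a small rank means a high priority. Let $y_n(x)$ be the rank of the score of $x$.

Since scores have no atoms, $y_n$ maps $\mu_n$ to Lebesgue measure on $[0,m_n]$. The upper quantile function $S_n$ of the scores satisfies
\begin{equation}\label{eq:quantile}
\begin{gathered}
S_n(y)\text{ has rank }y\text{ for }0<y<m_n,\\
\text{the score of $x$ is }S_n(y_n(x))\text{ for $\mu_n$-almost every }x.
\end{gathered}
\end{equation}
For $n<K$, let $Z_n$ be the rank of the winner. Let $Z_K-m_K,Z_{K+1},Z_{K+2},\ldots$ be additional independent exponential variables with mean one.

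\begin{lemma}\label{lem:ranks}
Under every priority rule, $Z_1,Z_2,\ldots$ are independent exponential variables with mean one, independent of $(t_n)$. Moreover,
\begin{equation}\label{eq:mass}
m_1=\lambda t_1,\qquad m_{n+1}=m_n-Z_n+\lambda(t_{n+1}-t_n),\qquad K=\min\{n:Z_n>m_n\}.
\end{equation}
\end{lemma}

\begin{proof}
Condition on the whole sequence $(t_j)$. We claim that, given the winners of rounds $1,\ldots,n-1$, the other customers form a Poisson process with intensity $\mu_n+\nu|_{\{a\ge t_n\}}$. This is true for $n=1$.

Suppose it is true for $n$. The ranks of the waiting customers then form a unit rate Poisson process on $[0,m_n]$. With our convention for an empty queue, $Z_n$ is exponential with mean one whatever the past, and the queue is empty exactly when $Z_n>m_n$. Given the customer of smallest rank, the other waiting customers form a Poisson process with intensity $\mu_n|_{\{y_n>Z_n\}}$, and later arrivals are unaffected. This is the claim for $n+1$. The points that remain pending have mass $m_n-Z_n$, which gives \eqref{eq:mass}.
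\end{proof}

We can thus place all rules on one probability space, which carries $(t_n)$ and $(Z_n)$, with $m_n$ and $K$ defined by \eqref{eq:mass}. Put
\[
H_n:=(t_1,\ldots,t_n,Z_1,\ldots,Z_{n-1}),\qquad \F_n:=\sigma(H_n,Z_n).
\]

\begin{definition}\label{def:plan}
A \emph{rank strategy} $y$ is a sequence of measurable functions $y_n(x;H_n)\in[0,m_n]$. It admits a point $x$ with $a<t_K$ in round
\[
\tau(x):=\min\{n:\ t_n>a,\ y_n(x;H_n)<Z_n\}\le K.
\]
It is a \emph{plan} if, almost surely for each $n\le K$, the function $y_n$ maps the restriction of $\nu$ to $\{a<t_n,\ \tau(x)\ge n\}$ to Lebesgue measure on $[0,m_n]$. The cost of a plan is
\[
\C(y):=\E\int_{\{a<t_K\}}f_\theta(t_{\tau(x)}-a)\,\nu(dx).
\]
\end{definition}

We shall use the Mecke formula \cite[Theorem 4.1]{LP}. It states that, for a Poisson process $\eta$ with intensity $\nu$ and a measurable $g\ge0$,
\begin{equation}\label{eq:mecke}
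\E\sum_{x\in\eta}g(x,\eta)=\int\E\,g(x,\eta\cup\{x\})\,\nu(dx).
\end{equation}

\begin{lemma}\label{lem:plans}
The cost of every priority rule is an average of costs of plans. If the rule uses the earlier winners only through their winning scores, then $S_n$ is determined by $H_n$, and the ranks form a single plan with the same cost as the rule.
\end{lemma}

\begin{proof}
Add a customer $x$ to the system. She changes nothing until she wins. Almost surely she wins in the first round in which her rank is below $Z_n$, where $Z_n$ refers to the system without her. By \eqref{eq:mecke}, the cost of the rule is therefore the integral in Definition~\ref{def:plan}.

It remains to express the ranks as functions of $H_n$. Given the past and $Z_n$, the identity of the winner of round $n$ can be generated from a uniform variable $\xi_n$ that is independent of everything else. For almost every fixed value of $(\xi_n)$ the ranks form a plan, and averaging over $(\xi_n)$ gives the first claim. The winning score is $S_n(Z_n)$ by \eqref{eq:quantile}, so the second claim follows by induction on $n$.
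\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Purchasing priorities}\label{sec:game}

In each round every waiting customer names a priority $b\ge0$. The customer with the highest priority is admitted and pays it, even if she was alone in the queue. The others pay nothing. To break ties, each customer also names a non-degenerate subinterval of $[0,1]$, from which the operator draws her lottery number uniformly. The operator posts the starting time of the congestion period, the times of the rounds, and the priority and lottery number of each winner.

A \emph{strategy} $\sigma$ specifies these choices as measurable functions of the customer's type, arrival time, private randomisation and the posted record of the current period. If everybody uses $\sigma$, the result is a priority rule of the second kind in Lemma~\ref{lem:plans}. We denote its cost by $\C(\sigma)$. Payments are transfers and are not counted in $\C(\sigma)$.

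Suppose that an added customer uses $\sigma'$ while all others use $\sigma$. Define
\[
J(\sigma';\sigma):=\int\E\big[(\text{waiting cost of }x+\text{payment of }x)\,\one_{\{a<t_K\}}\big]\,\nu(dx).
\]
Up to a constant factor, this is the expected cost of a customer who arrives in steady state. As in other Poisson games \cite{M98}, her own presence tells her nothing about the others.

\begin{definition}\label{def:NE}
A strategy $\sigma$ is a Nash equilibrium if $J(\sigma;\sigma)\le J(\sigma';\sigma)$ for every strategy $\sigma'$.
\end{definition}

Mixed strategies are allowed, and so is different behaviour by customers with the same cost function, since labels can be included in the type.

Given $\sigma$, let $B_n(y)$ be the first coordinate of $S_n(y)$. This is the bid that buys rank $y$ in round $n$, and it is determined by $H_n$. The next lemma turns a customer's bidding problem into a stopping problem. We use it to verify equilibria.

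\begin{lemma}\label{lem:prices}
Suppose that under $\sigma$ each $B_n$ is strictly decreasing and
\begin{equation}\label{eq:bid}
B_n(y)=e^{y}\int_y^{m_n}e^{-z}\pi_n(z)\,dz,\qquad 0\le y\le m_n,
\end{equation}
where $\pi_n(\cdot)\ge0$ is determined by $H_n$ and vanishes on $(m_n,\infty)$. Write $\pi_n:=\pi_n(Z_n)$. If an added customer is admitted in round $\tau$, then her expected payment is at least $\E\pi_\tau$. Equality holds if she never bids above $B_n(0)$.
\end{lemma}

\begin{proof}
Every bid in $[0,B_n(0)]$ equals $B_n(y)$ for one rank $y$. Given $H_n$ and her own randomisation, her expected payment in round $n$ is $e^{-y}B_n(y)=\E[\pi_n\one_{\{Z_n>y\}}\mid H_n]$. A bid above $B_n(0)$ has rank $0$ and costs more than $B_n(0)$. Now sum over the rounds.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Homogeneous customers}\label{sec:homo}

The rules of the game do not force priority to accumulate. In the simplest case it does so in equilibrium, and the posted record is not needed.

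\begin{proposition}\label{prop:homo}
Let $c=1$ and let $X$ have finite moments of all orders. Suppose that all customers have the same convex cost $f\not\equiv0$, of polynomial growth. Let $V$ be the stationary waiting time under first-come first-served. Then it is a Nash equilibrium for a customer who has waited $w$ to bid
\begin{equation}\label{eq:curve}
b(w)=\frac{\E[f(w+V)-f(V)]}{1-\rho}-f(w).
\end{equation}
In particular, $f(w)=Cw$ gives the linear AP regime $b(w)=\frac{C\rho}{1-\rho}\,w$.
\end{proposition}

\begin{proof}
Put $g=f+b$, and let primes denote right derivatives. By the Pollaczek--Khinchine formula, $V=0$ with probability $1-\rho$. Otherwise $V$ is distributed as a residual service time plus an independent copy of $V$. It follows that
\[
b'(w)=\frac{\E[f'(w+V)\one_{\{V>0\}}]}{1-\rho}=\lambda\,\E[g(w+X)-g(w)].
\]
As $V$ is unbounded, $b'>0$. Customers are thus served in order of arrival, and rank $y$ corresponds to the waiting time $(m_n-y)/\lambda$. Since $b(0)=0$, equation \eqref{eq:bid} holds with $\pi_n(z)=P((m_n-z)/\lambda)$, where
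\[
P(w):=b(w)+\frac{b'(w)}{\lambda}=\E\,b(w+X)+\delta(w),\qquad \delta(w):=\E f(w+X)-f(w).
\]

Let $w_n$ be the waiting time of the winner of round $n<K$. Then $\pi_n=P(w_n)$, and $m_{n+1}=\lambda(w_n+t_{n+1}-t_n)$. Hence
\[
\E[\pi_{n+1}\mid\F_n]=\E[B_{n+1}(0)\mid\F_n]=\pi_n-\delta(w_n).
\]
For an added customer who arrives at time $a$, put $Y_n=f(t_n-a)+\pi_n$. On $\{a<t_n,\ n<K\}$ we obtain
\[
\E[Y_{n+1}-Y_n\mid\F_n]=\delta(t_n-a)-\delta(w_n).
\]
By convexity, $\delta$ is non-decreasing. The drift is therefore non-positive while the winners are customers who arrived before her, and non-negative from then on. All sums involved are bounded by polynomials in $K$ and $t_K$. So $\E Y_\tau$ is minimised over stopping times $\tau\le K$ by the first round in which no earlier arrival is waiting. Bidding according to \eqref{eq:curve} admits her in exactly that round, and Lemma~\ref{lem:prices} completes the proof.
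\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Heterogeneous customers}\label{sec:hetero}

We return to any number of servers and any distribution of cost functions. We have no closed form for the equilibrium or for the best priority rule, but we can prove that they have the same cost.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, under Assumption~\ref{ass:moment}, every Nash equilibrium $\sigma$ satisfies
\[
\C(\sigma)=\C^*.
\]
More generally, if no deviation lowers $J(\,\cdot\,;\sigma)$ by more than $\varepsilon$, then $\C(\sigma)\le\C^*+\varepsilon$.
\end{theorem}

\begin{proof}
We prove the second claim. The first follows because $\sigma$ induces a priority rule.

Always bidding zero costs at most $\lambda\E[t_K\bar f(t_K)]$, so $J(\sigma;\sigma)$ is finite. Under $\sigma$, the pending points that would win round $n$ are those with rank below $Z_n$. Their ranks are spread according to Lebesgue measure on $[0,Z_n\wedge m_n]$, and by \eqref{eq:quantile} a point of rank $y$ pays $B_n(y)$. Hence
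\begin{equation}\label{eq:revenue}
J(\sigma;\sigma)=\C(\sigma)+\Pi,\qquad \Pi:=\E\sum_{n\le K}\int_0^{Z_n\wedge m_n}B_n(y)\,dy<\infty.
\end{equation}

Let $y'$ be any plan. An added customer can compute $H_n$ and $S_n$ from $\sigma$ and the posted record. Suppose for the moment that she may fix her lottery number exactly. She draws a private seed and, in round $n$, submits the score
\[
S_n\big(y'_n(x;H_n)\big).
\]
By \eqref{eq:quantile} her rank is $y'_n(x;H_n)$. The ranks $0$ and $m_n$ occur on a null set and can be ignored. Her losing bids are not observed, so they have no effect on the others. She is therefore admitted in the round prescribed by $y'$. By Lemma~\ref{lem:ranks}, her waiting cost integrates over $x$ to $\C(y')$.

Since $y'$ is a plan, the ranks of the points that it admits in round $n$ are also spread according to Lebesgue measure on $[0,Z_n\wedge m_n]$. Her payment thus integrates over $x$ to the same $\Pi$ as in \eqref{eq:revenue}. The total cost of the deviation is $\C(y')+\Pi$.

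We now remove the exact choice of lottery number. Fix $\alpha>0$. In round $n$ she names the same priority $b_n$ as before. For a fixed priority, the rank is continuous in the lottery number. She can therefore name an interval so short that her rank is within $\alpha2^{-n}/(1+b_n)$ of its target. The density of $Z_n$ is at most one, so this quantity also bounds the conditional probability that the round has a different outcome from the intended one.

An unintended win costs her $b_n$. After an unintended loss she bids zero until she is served. The integrated payment thus rises by at most $\alpha\lambda\E t_K$. The waiting cost changes on a set of $(\nu\otimes\P)$-measure at most $\alpha\lambda\E t_K$, and it is bounded by the integrable function $\bar f(t_K)\one_{\{a<t_K\}}$. Letting $\alpha\to0$ gives
\[
\C(\sigma)+\Pi\le\C(y')+\Pi+\varepsilon.
\]
Cancel $\Pi$. Since $y'$ was an arbitrary plan, Lemma~\ref{lem:plans} yields $\C(\sigma)\le\C^*+\varepsilon$.
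\end{proof}

\begin{remark}
The special form of the lottery serves only to let a customer place herself inside a group of tied rivals. With ties broken by order of arrival or by an ordinary lottery, the same proof applies to every equilibrium in which ties have probability zero.
\end{remark}

Existence is a separate matter. Payoffs are discontinuous in the bids, types are functions, and each posted price changes the beliefs of everyone who is still waiting.

\begin{theorem}\label{thm:exist}
Suppose that Assumption~\ref{ass:moment} holds and that every $f_\theta$ is strictly increasing. Then there is a Nash equilibrium, possibly mixed, in which ties have probability zero. In particular, the infimum $\C^*$ is attained.
\end{theorem}

The proof is in the appendix. In terms of ranks, the planner's problem is a linear program, and its dual supplies market clearing prices $\pi_n(z)$. The main step is to show that these prices decrease in $z$. This ensures that the bids \eqref{eq:bid} put the customers in the intended order.

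%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Regulation under full information}\label{sec:full}

A planner who sees the queue can let the choice between two customers depend on who else is waiting. Theorem~\ref{thm:main} does not cover such policies. It does show that any guarantee for any one priority rule holds for every equilibrium, and we now give an application.

Let $\C^\circ$ be the least expected cost of a non-idling planner who knows all arrival times, types and epochs $t_n$ in advance. A convex cost $f$ has \emph{degree at most} $p\ge1$ if $wf'(w)\le pf(w)$ for all $w$. Polynomials of degree at most $p$ with non-negative coefficients are examples.

\begin{corollary}\label{cor:poa}
Let Assumption~\ref{ass:moment} hold, and let $\sigma$ be a Nash equilibrium.
\begin{enumerate}
\item If all costs are linear, or if $f_\theta(w)=g(w-d_\theta)-g(-d_\theta)$ for a common non-decreasing convex $g$, then $\C(\sigma)=\C^\circ$.
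\item If all costs are convex of degree at most $p$, then $\C(\sigma)\le p^p\,\C^\circ$.
\end{enumerate}
\end{corollary}

\begin{proof}
If two customers are both waiting when one of them is admitted, then their admission times can be exchanged. For linear costs, an exchange in favour of the larger slope does not raise the total cost. For a common convex function of lateness, the same holds for an exchange in favour of the earlier due date $a+d_\theta$. In both cases a priority rule is optimal on every sample path, and part 1 follows from Theorem~\ref{thm:main}.

For part 2, take the rule $R$ with score $f_\theta'(w)$, and let $W(x)$ be the waiting time of $x$ in its plan. Fix $s>0$ and put
\[
d_\theta:=\inf\{w\ge0:f'_\theta(w)\ge s\}\in[0,\infty],\qquad e_\theta:=d_\theta/p.
\]
Let $W'(x)$ be the waiting time in the plan of the rule that admits the earliest due date $a+e_\theta$. Both plans are defined on the same $(t_n,Z_n)$.

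Call a point overdue if it is still waiting under $R$ and has waited at least $d_\theta$. For $t<t_K$, let $t'$ be the last of the epochs $t_0,t_1,\ldots$ up to time $t$ that leaves no overdue mass behind. Let $\Gamma$ be the sum of $Z_n$ over the rounds in $(t',t]$. In these rounds $R$ admits only overdue points. The overdue mass at time $t$ is thus the mass that became overdue in $(t',t]$, less $\Gamma$. It is at most
\[
\nu\{x:\ W\ge d_\theta,\ t-e_\theta<a+d_\theta\le t\}+\Big[\lambda\int(t-t'-e_\theta)^+\,Q(d\theta)-\Gamma\Big].
\]
The first term in the bracket is the mass of $\{t'<a\le t-e_\theta\}$, of which the second plan has admitted at most $\Gamma$ by time $t$. So the bracket is at most the mass that is waiting past its due date in the second plan. Integration over $t\in(0,t_K)$ gives
\begin{equation}\label{eq:level}
\int(W-d_\theta)^+d\nu\le\int e_\theta\one_{\{W\ge d_\theta\}}\,d\nu+\int(W'-e_\theta)^+d\nu,
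\end{equation}
where the integrals are over $\{a<t_K\}$.

Let $W_j^\circ$ be the waiting times of the actual customers under the informed planner. By \eqref{eq:mecke} and the exchange argument, the mean of the last term in \eqref{eq:level} is at most $\E\sum_j(W^\circ_j-e_{\theta_j})^+$. Now take expectations and integrate over $s$, using
\begin{gather*}
\int_0^\infty(w-d_\theta)^+ds=f_\theta(w),\qquad
\int_0^\infty(w-e_\theta)^+ds=\frac{f_\theta(pw)}{p}\le p^{p-1}f_\theta(w),\\
\int_0^\infty d_\theta\one_{\{w\ge d_\theta\}}\,ds=wf'_\theta(w)-f_\theta(w)\le(p-1)f_\theta(w).
\end{gather*}
The result is $\C(R)\le(1-1/p)\,\C(R)+p^{p-1}\C^\circ$. As $\C(R)$ is finite, Theorem~\ref{thm:main} gives $\C(\sigma)\le\C(R)\le p^p\C^\circ$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}\label{sec:discussion}

With a common service distribution, the operator of an AP queue need not design priority curves or estimate waiting costs. It is enough to charge each customer her priority on admission and to post the winning bid. In equilibrium the customers then reach the best cost that any priority rule can offer. Even a customer with a hard deadline, whose marginal cost is zero until it is too late, raises her priority at the socially right time.

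Three restrictions should be kept in mind. First, our customers may revise their bids in response to posted prices, whereas those of \cite{HR} commit to a rate on arrival. The deviation in the proof of Theorem~\ref{thm:main} uses this freedom. Second, \cite{HR} allows the service distribution to depend on the type. The epochs $t_n$ then depend on the rule and Lemma~\ref{lem:ranks} no longer applies, so that case remains open. Third, we have proved existence only for strictly increasing costs, which for a pure deadline penalty means adding an arbitrarily small linear term.

The equilibrium waiting cost is unique, but we make no such claim for the bids. Since Theorem~\ref{thm:main} also covers approximate equilibria, any procedure that computes them is a method for finding nearly optimal priority rules. It would be useful to have such a procedure with a convergence guarantee.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
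\begin{thebibliography}{99}\small

\bibitem{AHOZ} R. Abeywickrama, M. Haviv, B. Oz and I. Ziedins. Strategic bidding in a discrete accumulating priority queue. \emph{Oper. Res. Lett.} 47:162--167, 2019.

\bibitem{AM} P. Af\`eche and H. Mendelson. Pricing and priority auctions in queueing systems with a generalized delay cost structure. \emph{Management Sci.} 50:869--882, 2004.

\bibitem{B72} K. R. Balachandran. Purchasing priorities in queues. \emph{Management Sci.} 18:319--326, 1972.

\bibitem{BV} D. Bergemann and J. V\"alim\"aki. The dynamic pivot mechanism. \emph{Econometrica} 78:771--789, 2010.

\bibitem{GH} A. Glazer and R. Hassin. Stable priority purchasing in queues. \emph{Oper. Res. Lett.} 4:285--288, 1986.

\bibitem{GLHS} K. Gurushankar, Z. Li, M. Harchol-Balter and A. Scheller-Wolf. LookAhead: the optimal non-decreasing index policy for a time-varying holding cost problem. arXiv:2601.08960, 2026.

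\bibitem{H95} R. Hassin. Decentralized regulation of a queue. \emph{Management Sci.} 41:163--173, 1995.

\bibitem{HR} M. Haviv and L. Ravner. Strategic bidding in an accumulating priority queue: equilibrium analysis. \emph{Ann. Oper. Res.} 244:505--523, 2016.

\bibitem{KM} T. Kittsteiner and B. Moldovanu. Priority auctions and queue disciplines that depend on processing time. \emph{Management Sci.} 51:236--248, 2005.

\bibitem{K64} L. Kleinrock. A delay dependent queue discipline. \emph{Naval Res. Logist. Quart.} 11:329--341, 1964.

\bibitem{K67} L. Kleinrock. Optimum bribing for queue position. \emph{Oper. Res.} 15:304--318, 1967.

\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{LGHS} Z. Li, K. Gurushankar, M. Harchol-Balter and A. Scheller-Wolf. Improving upon the generalized $c\mu$ rule: a Whittle approach. arXiv:2504.10622, 2025.

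\bibitem{L85} F. T. Lui. An equilibrium queuing model of bribery. \emph{J. Political Economy} 93:760--781, 1985.

\bibitem{MW} H. Mendelson and S. Whang. Optimal incentive-compatible priority pricing for the M/M/1 queue. \emph{Oper. Res.} 38:870--883, 1990.

\bibitem{M98} R. B. Myerson. Population uncertainty and Poisson games. \emph{Internat. J. Game Theory} 27:375--392, 1998.

\bibitem{S12} M. Said. Auctions with dynamic populations: efficiency and revenue maximization. \emph{J. Econom. Theory} 147:2419--2438, 2012.

\bibitem{SS} L. S. Shapley and M. Shubik. The assignment game I: the core. \emph{Internat. J. Game Theory} 1:111--130, 1971.

\bibitem{Sion} M. Sion. On general minimax theorems. \emph{Pacific J. Math.} 8:171--176, 1958.

\bibitem{STZ} D. A. Stanford, P. Taylor and I. Ziedins. Waiting time distributions in the accumulating priority queue. \emph{Queueing Syst.} 77:297--330, 2014.

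\bibitem{VM95} J. A. Van Mieghem. Dynamic scheduling with convex delay costs: the generalized $c\mu$ rule. \emph{Ann. Appl. Probab.} 5:809--833, 1995.

\bibitem{VM00} J. A. Van Mieghem. Price and service discrimination in queuing systems: incentive compatibility of G$c\mu$ scheduling. \emph{Management Sci.} 46:1249--1267, 2000.

\end{thebibliography}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{Appendix - proof of existence}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
We work on the common probability space of Section~\ref{sec:model}. When $H_n$ is fixed, an $\F_n$-measurable variable is written as a function of the value $z$ of $Z_n$. Statements about histories and points are meant almost everywhere.

\medskip\noindent\emph{Step 1: a saddle point.}
Given a rank strategy, let $q_n(\theta,a)$ be the probability, over the seed alone, that it admits $x$ in round $n$. The family $q=(q_n)$ has the following properties:
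\begin{itemize}
\item $q_n\ge0$ is a measurable function of $(\theta,a,H_n,Z_n)$, non-decreasing in $Z_n$;
\item $q_n=0$ unless $n\le K$ and $a<t_n$;
\item $\sum_nq_n=\one_{\{a<t_K\}}$.
\end{itemize}
Let $\mathcal Q$ be the set of all such families. Each of them comes from a rank strategy. Indeed, on $\{n\le K,\ a<t_n\}$ put $r_n=1-\sum_{j<n}q_j$. Then $q_n(z)\le r_n$, with equality for $z>m_n$. If $r_n>0$, then $q_n(\cdot)/r_n$ is the distribution function of a rank in $[0,m_n]$, which can be drawn from a fresh part of the seed.

Put $\bar\pi_n:=1+\E[\bar f(t_K)\mid\F_n]$. Let $\mathcal P$ be the set of $(\F_n)$-adapted sequences with $0\le\pi_n\le\bar\pi_n$ for $n<K$ and $\pi_n=0$ for $n\ge K$. With $D_n:=\int q_n\,d\nu$, define
\[
\mathcal L(q,\pi):=\E\sum_{n\le K}\Big[\int q_n\,f_\theta(t_n-a)\,d\nu+\pi_n(D_n-Z_n)\Big].
\]
For $n<K$ both $D_n$ and $Z_n$ are at most $\lambda t_n$. By Assumption~\ref{ass:moment},
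\begin{equation}\label{eq:integrable}
\E\sum_{n<K}t_n\bar\pi_n\le\E\sum_{n\le K}t_n\big(1+\bar f(t_K)\big)<\infty.
\end{equation}

The families $q$ and the ratios $\pi/\bar\pi$ are uniformly bounded functions on finite measure spaces. They form non-empty convex sets that are closed under almost everywhere convergence, and hence are weakly compact in $L^2$. On uniformly bounded sets this topology agrees with the weak$^*$ topology of $L^\infty$. By \eqref{eq:integrable}, $\mathcal L$ is therefore continuous and affine in each argument separately. Such a function on a product of compact convex sets has a saddle point \cite{Sion}. Fix one, $(q,\pi)$, and a rank strategy $y$ that realises $q$.

Maximality in $\pi$ means that, for $n<K$,
\begin{equation}\label{eq:slack}
\pi_n=\bar\pi_n\ \text{ where }D_n>Z_n,\qquad \pi_n=0\ \text{ where }D_n<Z_n.
\end{equation}
Minimality in $q$ means that $y$ minimises
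\begin{equation}\label{eq:private}
\E\int_{\{a<t_K\}}\big[f_\theta(t_{\tau(x)}-a)+\pi_{\tau(x)}\big]\,\nu(dx)
\end{equation}
over all rank strategies. Rank strategies can be pasted together on any event known to the customer. Hence $y$ is also optimal conditionally, from any stage at which the customer is still waiting.

For $n<K$ and $a<t_n$, let $v_n(x)$ be the essential infimum of
\[
\E\big[f_\theta(t_\tau-a)+\pi_\tau\mid\F_n\big]-f_\theta(t_n-a)
\]
over the rank strategies for the rounds after $n$. This is the cost of not being admitted in round $n$. As $f_\theta$ is strictly increasing and waiting until round $K$ is free of charge,
\begin{equation}\label{eq:vbounds}
0<v_n(x)<\bar\pi_n.
\end{equation}
Given $H_n$, the conditional cost of taking rank $r$ and continuing optimally is a constant minus
\[
G(x,r):=\int_r^{m_n}e^{-z}\big(v_n(x,z)-\pi_n(z)\big)\,dz.
\]
Thus every waiting point takes a rank that maximises $G(x,\cdot)$ on $[0,m_n]$.

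\medskip\noindent\emph{Step 2: $y$ is a plan.}
Suppose that the condition in Definition~\ref{def:plan} holds before round $n$, and fix $H_n$ with $n\le K$. The waiting points then have mass $m_n$. Let $Y(s)$, $0<s<m_n$, be the increasing rearrangement of their ranks. Note that $D_n(z)$ is the mass of those with rank below $z$.

If $Y(s)<s$, then $D_n(z)\ge s>z$ for $z\in(Y(s),s)$. By \eqref{eq:slack} and \eqref{eq:vbounds}, $\pi_n>v_n$ on this interval, so rank $s$ is strictly better than rank $Y(s)$. If $Y(s)>s$, then $D_n(z)\le s<z$ for $z\in(s,Y(s))$. Here $\pi_n=0<v_n$, and rank $s$ is again strictly better. Therefore $Y(s)=s$ almost everywhere, which is the condition for round $n$.

\medskip\noindent\emph{Step 3: comparing two outcomes of a round.}
Fix $H_n$ with $n\le K$, and let $\mu_n$ be the restriction of $\nu$ to the waiting points. We claim that for each rational $h>0$ and almost every $z$ with $0<z<z':=z+h<m_n$,
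\begin{equation}\label{eq:exchange}
\int_{\{z\le y_n(x)<z'\}}\big(v_n(x,z)-v_n(x,z')\big)\,\mu_n(dx)\ge0.
\end{equation}

Run the two scenarios $Z_n=z$ and $Z_n=z'$ with the same future $(t_j,Z_j)_{j>n}$. This is possible because the conditional law of the future does not depend on $Z_n$. In this step, expectations are over this future and the unused parts of the seeds, and primes mark the second scenario. By \eqref{eq:mass}, $K'\le K$ and $m_j'=m_j-h$ for $n<j\le K'$. Put $\Delta_j=\pi_j-\pi'_j$, recalling that prices vanish from the last round of a scenario onwards. All expectations below are finite for almost every $z$, by \eqref{eq:integrable}.

A customer can use the ranks of either scenario in the other. The only issue is that the ranks of the first scenario may keep her waiting beyond $K'$. In the second scenario she then caps them at $m_j'$ and is admitted in round $K'$, which is earlier and free of charge. So the optimal strategy of each scenario is at least as good, at that scenario's prices, as the admission round of the other.

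The points admitted after round $n$ in the first scenario fall into three sets:
\begin{itemize}
\item $A$, the points waiting in round $n$ with $z\le y_n<z'$;
\item $M$, the points waiting in round $n$ with $y_n\ge z'$, and those with $t_n\le a<t_{K'}$;
\item $N$, the points with $t_{K'}\le a<t_K$.
\end{itemize}
The second scenario admits exactly $M$ after round $n$. A customer knows whether she belongs to $M$ before she next chooses a rank. For $x\in M$, conditional optimality in the two scenarios therefore gives
\begin{align*}
\E[f_\theta(t_\tau-a)+\pi_\tau]&\le\E[f_\theta(t_{\tau'}-a)+\pi_{\tau'}],\\
\E[f_\theta(t_{\tau'}-a)+\pi'_{\tau'}]&\le\E[f_\theta(t_\tau-a)+\pi'_\tau],
\end{align*}
with the expectations restricted to the event $x\in M$. Adding and integrating, we get
\begin{equation}\label{eq:common}
\E\int_M\Delta_{\tau}\,d\nu\le\E\int_M\Delta_{\tau'}\,d\nu.
\end{equation}

Next compare, round by round, the mass of $A\cup M$ admitted in the first scenario with the mass of $M$ admitted in the second. For $j<K'$ both equal $Z_j$, by Step 2. For $j=K'$ they are $Z_j\wedge m_j$ and $m_j'$, and the first is at least as large. For $j>K'$ the second is zero. Since $\Delta_j=\pi_j\ge0$ for $j\ge K'$,
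\[
\int_{A\cup M}\Delta_\tau\,d\nu\ge\int_M\Delta_{\tau'}\,d\nu.
\]
With \eqref{eq:common} this yields $\E\int_A\Delta_\tau\,d\nu\ge0$. For $x\in A$, the round $\tau$ is optimal in the first scenario and can be imitated in the second. Hence $v_n(x,z)-v_n(x,z')\ge\E\Delta_{\tau(x)}$, and \eqref{eq:exchange} follows.

\medskip\noindent\emph{Step 4: prices decrease in $z$.}
Keep $H_n$ fixed, drop the index $n$, and write $y=y(x)$. Since $K$ is non-increasing in $Z_n$, so is $\bar\pi$. Thus $\pi$ and $v$ are bounded on compact subintervals of $(0,m)$, uniformly in $x$. Define
\[
L(x,z):=G(x,y)-G(x,z)\ge0.
\]
Then $L(x,y)=0$ and $v(x,z)=\pi(z)+e^z\partial_zL(x,z)$. For a compact interval $I\subset(0,m)$ and small $|s|$, put
\[
\Lambda_I(s):=\int_{\{y\in I\}}L(x,y+s)\,\mu(dx).
\]
This function is continuous, and $\Lambda_I(s)=O(|s|)$.

Let $\phi\ge0$ be smooth, with support in the interior of $I$. Multiply \eqref{eq:exchange} by $\phi(z)$ and integrate over $z$. Since the ranks are spread according to Lebesgue measure, for small rational $h$ we obtain
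\begin{multline*}
h\int\phi(z)\big(\pi(z)-\pi(z+h)\big)\,dz\\
\ge\int\Big[\int_y^{y+h}\phi(z-h)e^z\partial_zL\,dz-\int_{y-h}^{y}\phi(z)e^z\partial_zL\,dz\Big]\mu(dx).
\end{multline*}
The left side is $h^2\int\phi'\pi\,dz+o(h^2)$. On the right we integrate by parts, and use $L(x,y)=0$, $L\ge0$ and $e^z\ge1$. For a constant $\kappa$ that does not depend on $h$,
\begin{multline}\label{eq:parts}
h^2\int\phi'\pi\,dz+o(h^2)+\kappa\int_{-h}^h\Lambda_I(s)\,ds\\
\ge\int\big[\phi(y)L(x,y+h)+\phi(y-h)L(x,y-h)\big]\,\mu(dx)\ge0.
\end{multline}

We use \eqref{eq:parts} twice. Its left side is $O(h^2)$. Given a compact interval $I_0\subset(0,m)$, choose $\phi=1$ on a neighbourhood of $I_0$. This gives $\Lambda_{I_0}(\pm h)=O(h^2)$ for small rational $h$, and by continuity for all small $h$. As $I_0$ was arbitrary, the term $\int_{-h}^h\Lambda_I$ in \eqref{eq:parts} is in fact $O(h^3)$ for every $I$. Dividing \eqref{eq:parts} by $h^2$ and letting $h\to0$ now gives $\int\phi'\pi\,dz\ge0$ for every such $\phi$. Hence $\pi$ agrees almost everywhere with a non-increasing function on $(0,m)$.

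This function is strictly positive. If it vanished on an interval $(z_0,m)$, then by \eqref{eq:vbounds} the points with ranks in that interval would strictly prefer rank $z_0$.

\medskip\noindent\emph{Step 5: the equilibrium.}
Define $B_n$ by \eqref{eq:bid}. It is finite by \eqref{eq:integrable}, and absolutely continuous on $[0,m_n]$. By Step 4, for almost every $r\in(0,m_n)$,
\[
B_n'(r)=B_n(r)-\pi_n(r)\le-e^{-(m_n-r)}\pi_n(r)<0.
\]
So $B_n$ is strictly decreasing.

Let $\sigma$ be the following strategy. The customer recovers $Z_1,\ldots,Z_{n-1}$ in turn by applying $B_j^{-1}$ to the posted winning bids. She then bids $B_n(y_n(x;H_n))$ and names the lottery interval $[0,1]$. On records that cannot be decoded she bids zero.

Suppose that everybody uses $\sigma$. Since $y$ is a plan and $B_n$ is strictly decreasing, induction on $n$ shows that the bid $B_n(r)$ has rank $r$, that the decoded values are the winners' ranks, and that ties have probability zero. Any deviation $\sigma'$ induces a rank strategy. By Lemma~\ref{lem:prices}, $J(\sigma';\sigma)$ is at least the value of \eqref{eq:private} at that rank strategy, while $J(\sigma;\sigma)$ equals its value at $y$. Since $y$ minimises \eqref{eq:private}, the strategy $\sigma$ is a Nash equilibrium.
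\end{proof}

\end{document}
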